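# Robust Common Contracts with Heterogeneous Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal must offer one contract to $n$ risk-neutral agents with limited liability. She knows some actions of each agent and, as in Carroll's model, evaluates a contract by its worst case over the actions she does not know. For one agent, a linear contract is optimal. We determine what replaces this theorem for a population, with no assumption relating the agents' costs or reward distributions. A concave contract with $O_\varepsilon(\sqrt{\log n})$ linear pieces secures a $1-\varepsilon$ fraction of the optimal guarantee, and this order of pieces is necessary. When the agents and their known actions are listed one by one, this gives an efficient polynomial-time approximation scheme, and there is no fully polynomial one unless P = NP. The worst-case loss of linear contracts is a factor $\Theta(\sqrt{\log n})$. If the principal may randomize, the worst-case loss of random linear contracts against all random contracts is $(1+o(1))\ln\ln n$.

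## 1 Introduction

In a principal-agent problem, an agent takes a costly action that produces a reward for a principal. The principal steers this choice with a contract, which says how much the agent is paid for each reward.

One contract often has to serve many people. A video platform, for instance, publishes a single payment schedule for all its creators. Past records tell the platform some things that each creator can do, but not everything. A creator may find a cheaper or riskier way of working that earns the same pay and brings in less revenue. The platform therefore needs a schedule that suits very different agents and also withstands responses it did not foresee.

These two requirements have been studied separately. Xiao, Wang, Chen, Tang and Yang [1] study the common contract when all actions are known. They prove NP-hardness, solve the case of increasing differences, and give an $O(\log n)$-approximation. Little improvement is possible there. Their problem is unit-demand envy-free pricing [2], with reward minus cost as the value. That problem has no $\log^{1-\varepsilon}n$-approximation under a standard complexity assumption [3]. Carroll [4] studies one agent with unknown actions, and proves that a linear contract has the best worst-case payoff.

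In this paper we impose both requirements. Linear contracts are then no longer optimal, and we find how much they lose. We also show that the worst-case objective, unlike the objective of [1], can be approximated arbitrarily well without increasing differences or any substitute for it.

### 1.1 Our Contribution

Rewards lie in $[0,1]$, known actions may have random rewards, and $n$ counts agents with multiplicity.

1. We first show that the problem is strongly NP-hard and has no FPTAS unless P = NP, even if all known actions are deterministic (Theorem 1).
2. We then prove our main structural result. A concave contract with $O(\sqrt{\varepsilon^{-1}\log n}+\varepsilon^{-1}\log\varepsilon^{-1})$ pieces is within a factor $1-\varepsilon$ of optimal (Theorem 3). For explicitly listed agents and actions, a $(1-\varepsilon)$-approximation can be found in time $2^{O(\varepsilon^{-1}\log^2\varepsilon^{-1})}$ times a fixed polynomial (Theorem 4). Explicit listing matters: with $K$ types whose multiplicities are written in binary, a $K^{1-\delta}$-approximation is NP-hard (Theorem 2).
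3. Next, we show that linear contracts lose a factor $\Theta(\sqrt{\log n})$ in the worst case. The same instances need $\Omega(\sqrt{\log n})$ pieces for any constant-factor approximation (Theorem 5).
4. Finally, we let the principal draw the common contract at random. Random linear contracts then lose a factor $(1+o(1))\ln\ln n$ in the worst case (Theorem 6).

### 1.2 Other Related Works

A common contract is the same as a single contract for one agent of unknown type. With all actions known, Guruganesh, Schneider and Wang prove APX-hardness. They also show that linear contracts lose a factor $\Theta(m\log n)$ when $n$ types share $m$ action costs [5]. Castiglioni, Marchesi and Gatti rule out approximation within $K^{1-\delta}$ for $K$ types [6], and Castiglioni et al. extend this to single-parameter costs [7]. Bernasconi, Castiglioni and Celli give an approximation scheme that is additive and needs single-parameter costs [8]. Our scheme is multiplicative and allows arbitrary known actions, but it is for the worst-case objective. Recent work on anonymous and equal-pay contracts also takes the actions as known [9, 10].

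Carroll's theorem has been extended to teams [11] and to more general organizations [12]. Kambhampati shows that randomization improves the guarantee for one agent [13]. Peng and Tang [14] and Kambhampati, Toikka and Vohra [15] show that a random linear contract is then optimal. We know of no earlier approximation bounds for a robust contract shared by heterogeneous agents who work independently.

Several of our tools are borrowed. Lemmas 1 and 3 adapt Carroll's argument. Barron, Georgiadis and Swinkels observed that an agent who can gamble effectively faces the concave envelope of his contract [16]. The log-uniform shares and equal-revenue technologies of Section 5 come from the one-agent analysis [14, 15].

## 2 Problem Description

An *action* is a pair $(F,c)$, where $F$ is a distribution of the reward $x\in[0,1]$ and $c\ge0$ is a cost. Its *mean* is $\mathbb E_F[x]$, and its *surplus* is its mean minus $c$. A *technology* is a compact set of actions (in the weak topology) containing the zero action, which has reward 0 and cost 0. The principal knows a technology $A_i$ for each agent $i$, and knows only that his true technology contains $A_i$. The real number actions of [1] correspond to point masses $F$.

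A *contract* is a continuous payment function $t:[0,1]\to[0,\infty)$. We write $s(x)=x-t(x)$ for the amount the principal keeps, and describe a contract by either function. An agent with technology $A$ maximizes his utility $\mathbb E_F[t]-c$. Let $P(t,A)$ be the least value of $\mathbb E_F[s]$ among his best responses. The *guarantees* of $t$ are
$$V_i(t)=\inf_{A\supseteq A_i}P(t,A),\qquad V(t)=\sum_{i=1}^nV_i(t).$$
The Robust Common Contract Problem is to maximize $V(t)$. Let $\mathrm{OPT}$ be the supremum. A contract is *linear* with *share* $\sigma\in(0,1)$ if $s(x)=\sigma x$. Let $\mathrm{LIN}$ be the supremum over linear contracts. Asymptotic bounds assume $n\ge3$.

Tie-breaking does not affect these suprema. Let $F$ be a best response to $s$ and $F'$ a best response to $(1-\varepsilon)s$. Adding the two incentive inequalities gives
$$\mathbb E_{F'}[s]\ge\mathbb E_F[s].\tag{1}$$
So $(1-\varepsilon)s$ with the worst tie-breaking earns at least $1-\varepsilon$ times what $s$ earns with the best.

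Let $u_i=u_i(t)\ge0$ be the largest utility of an action in $A_i$. Let $\hat t(x)$ be the maximum of $\mathbb E_F[t]$ over all $F$ with mean $x$. This is the least concave function above $t$.

**Lemma 1.** $V_i(t)=\min\{x-\hat t(x): x\in[0,1],\ \hat t(x)\ge u_i\}$.

*Proof.* A best response $(F,c)$ with mean $x$ satisfies $\hat t(x)\ge\mathbb E_F[t]\ge u_i$, and leaves the principal at least $x-\hat t(x)$. Conversely, suppose $\hat t(x)\ge u_i$. Take $F$ with mean $x$ and $\mathbb E_F[t]=\hat t(x)$. Then $(F,0)$ is a best response in $A_i\cup\{(F,0)\}$, and it leaves exactly $x-\hat t(x)$. ∎

**Definition 1.** A *tiered contract* with $k$ tiers has the form
$$s(x)=\max\{0,\ \sigma_1(x-b_1),\dots,\sigma_k(x-b_k)\},\qquad 0<\sigma_\ell<1,\quad b_\ell\ge0.$$
We write $\theta_\ell=\sigma_\ell/(1-\sigma_\ell)$.

The payment of a tiered contract is concave and strictly increasing, vanishes at 0, and has at most $k+1$ linear pieces. Put $z_i=t^{-1}(u_i)$. This is the reward that agent $i$ produces in the worst case. Lemma 1 gives
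$$V_i(t)=s(z_i)=z_i-u_i=g(u_i),\qquad g(u)=\max\{0,\ \max_\ell\theta_\ell(u-b_\ell)\}.\tag{2}$$
Tier $\ell$ is *active* for agent $i$ if $V_i(t)=\theta_\ell(u_i-b_\ell)>0$, or equivalently $s(z_i)=\sigma_\ell(z_i-b_\ell)>0$. We will often use the fact that lowering $s$ pointwise cannot decrease any $u_i$.

**Lemma 2.** For every contract $t$ and $\varepsilon\in(0,1)$, there is a tiered contract $t'$ with $V_i(t')\ge(1-\varepsilon)V_i(t)$ for all $i$. It has at most one tier for each distinct $A_i$, and all $\sigma_\ell\le1-\varepsilon$.

*Proof.* We modify the contract in five steps.

1. Replace $t$ by $\hat t$. No $u_i$ decreases, so by Lemma 1 no guarantee decreases.
2. Let $\bar x$ maximize $t$, and replace $t(x)$ by $t(\min\{x,\bar x\})$. If $x$ is feasible in Lemma 1 for the new contract, then $\min\{x,\bar x\}$ is feasible for the old one and has no larger value. Now $s$ is convex with slopes at most 1.
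3. Let $x_0$ minimize $s$, and put $m=-s(x_0)\ge0$. Replace $s$ by $\tilde s(x)=s(\max\{x,x_0\})+m$. This function is convex, vanishes at 0, and has slopes in $[0,1]$. Since $\tilde s\le s+m$, each $u_i$ falls by at most $m$. So if $x$ is feasible for the new contract, $\max\{x,x_0\}$ is feasible for the old one, with value $\tilde s(x)-m$. Again no guarantee decreases.
4. Multiply $s$ by $1-\varepsilon$. By (1), each guarantee is at least $1-\varepsilon$ times its previous value. The payment is now strictly increasing, so $V_i=s(z_i)$ with $z_i=t^{-1}(u_i)$.
5. Replace $s$ by the maximum of 0 and its left tangent lines at those points $z_i$ where $s(z_i)>0$. This lowers $s$ and preserves every $s(z_i)$. Hence no $z_i$ and no guarantee decreases. ∎

**Lemma 3.** Let $t$ be a tiered contract with $k$ tiers.

1. If $s$ has a supporting line of slope $\sigma\in(0,1)$ at a point $y\ge z_i$, then the linear contract with share $\sigma$ guarantees at least $\frac{\sigma}{1-\sigma}(z_i-\sigma y)$ from agent $i$.
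2. Choose an active tier $\ell(i)$ for each agent with $V_i(t)>0$. Summing over these agents,
$$V(t)\le\sum_i\sigma_{\ell(i)}z_i\le k\cdot\mathrm{LIN}.$$

*Proof.* We have $\sigma x\le s(x)+\sigma y-s(y)$ for all $x$. So the known utility under the linear contract is at least $u_i+s(y)-\sigma y\ge z_i-\sigma y$. Part 1 follows from (2).

Taking $y=z_i$ shows that share $\sigma_\ell$ guarantees at least $\sigma_\ell z_i\ge s(z_i)$ from each agent with $\ell(i)=\ell$. It guarantees at least 0 from the others. Summing over $\ell$ gives part 2. ∎

**Example 1.** Agent 1 is known to produce $0.5$ at cost $0.09$, and agent 2 to produce $1$ at cost $0.01$. The linear payment $\alpha x$ guarantees
$$(1-\alpha)\left[(0.5-0.09/\alpha)^++(1-0.01/\alpha)^+\right]\le(\sqrt{1.5}-\sqrt{0.1})^2<0.83.$$
Under $t(x)=\min\{0.3x,\ 0.1x+0.1\}$, the known utilities are $0.06$ and $0.19$, so $z_1=0.2$ and $z_2=0.9$. The guarantee is $0.14+0.71=0.85$. Thus Carroll's theorem already fails for two agents who share a contract.

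## 3 Hardness

In computational statements, each $A_i$ is a finite list of actions with finite supports and rational data. The agents are listed one by one, except in Theorem 2.

Our first reduction rests on an identity. Agents who share a known reward and have evenly spread costs contribute, in total, a quadratic function of the contract. This lets us hold the contract near a chosen concave shape and encode a covering problem in the small deviations from it.

**Theorem 1.** The Robust Common Contract Problem is strongly NP-hard and has no FPTAS unless P = NP, even if all known actions are deterministic.

*Proof.* We reduce from Exact Cover by 3-Sets [17]. There are a ground set $E$ and $N$ triples, and we may assume that every element lies in some triple. Assign each element to a triple containing it, and let $d_j\le3$ be the number assigned to triple $j$. Let $D$ be the maximum of $\sum_jd_j^2$ over assignments. Then $D\le3|E|$, with equality exactly when an exact cover exists.

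Put $h=1/(100N)$ and $\gamma=h^2/10$. Let $x_j=\frac14+jh$ for $0\le j\le N$, and let $x_{N+1}=1$. For $1\le j\le N$, define
$$t_j^*=\tfrac34x_j-(jh)^2,\qquad \kappa_j=\Big(N-j+\frac1h\Big)\frac{x_{j+1}-x_{j-1}}2+\frac h2-x_j>0.$$
Let $t^*_{N+1}=(1+x_N)/2$. Let $1/\eta$ be a large integer, to be fixed later. We give the agents weights for now, and omit their zero actions.

- *Sweep agents.* For each $1\le j\le N+1$ and $c\in\{\eta,2\eta,\dots,1\}$, one agent produces $x_j$ at cost $c$. His weight is $\eta$ if $j\le N$ and $\eta/h$ otherwise.
- *Probe agents.* For each $1\le j\le N$, one agent produces $x_j$ at cost $\frac18$. His weight is $3(\kappa_j+t_j^*)$.
- *Element agents.* For each $e\in E$, one agent can produce $x_j$ at cost $t_j^*-\frac1{16}$ for every triple $j\ni e$. His weight is $3\gamma$.
- *The anchor.* One agent produces $\frac14$ at cost $\frac9{64}$. His weight is $W/\eta^2$, where $W$ is the total weight of the other agents, rounded up.

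Note that $W$ is polynomial in $N$ and does not depend on $\eta$. By Lemma 2 it suffices to consider tiered contracts. Below, $O(\cdot)$ hides absolute constants.

We first show that the anchor fixes the contract on $[0,\frac14]$. Let $a=4t(\frac14)\le 1$. If his guarantee is positive, his utility is $u=(a-\frac9{16})/4$. Concavity gives $z=t^{-1}(u)\le u/a$, and his guarantee is
$$z-u=\frac1{64}-\frac{(a-3/4)^2}{4a}-\Big(\frac ua-z\Big)\le\frac1{64}.$$
Every agent's guarantee lies in $[0,1]$. So if the anchor's guarantee is below $\frac1{64}-\eta^2$, the contract is worse than $t(x)=\frac34x$ and can be ignored.

Otherwise $a=\frac34+O(\eta)$, $z=\frac1{16}+O(\eta)$ and $t(z)-az\le\eta^2$. The function $t(x)-ax$ is concave and vanishes at $0$ and $\frac14$, so it is $O(\eta^2)$ on that whole interval. Consequently
$$t(x)=\tfrac34x+O(\eta)\ \text{ on }[0,\tfrac14],\qquad g(u)=\tfrac u3+O(\eta)\ \text{ on }[0,\tfrac18].\tag{3}$$

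Write $t_j=t(x_j)$ and $\Delta_j=t_j-t_j^*$. Since $t$ has slopes in $[0,1]$, we have $|\Delta_j|\le\frac1{100}+O(\eta)$ for $j\le N$. So the probe and element agents have utilities in $(0,\frac18)$. Up to a constant and an error $O(W\eta)$, they contribute
$$\sum_{j\le N}(\kappa_j+t_j^*)t_j+\gamma\sum_{e\in E}\max_{j\ni e}\Delta_j.$$

For the sweep agents at $x_j$, monotonicity of $g$ shows that $\eta\sum_cg((t_j-c)^+)$ is within $\eta$ of
$$\int_0^{t_j}\big(t^{-1}(u)-u\big)\,du=x_jt_j-\frac{t_j^2}2-\int_0^{x_j}t(x)\,dx.$$
We evaluate the last integral on $[0,\frac14]$ by (3). On the rest, concavity bounds it below by the trapezoid rule at the points $x_0,x_1,\dots$. Up to a constant and an error $O(W\eta)$, all sweep agents together therefore contribute at most
$$-\sum_{j\le N}\Big(\kappa_jt_j+\frac{t_j^2}2\Big)+\frac1h\Big(t^*_{N+1}t_{N+1}-\frac{t_{N+1}^2}2\Big).$$

Adding everything, for an explicit rational $C$ independent of $t$,
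$$V(t)\le C-\frac12\sum_{j\le N}\Delta_j^2-\frac{\Delta_{N+1}^2}{2h}+\gamma\sum_{e\in E}\max_{j\ni e}\Delta_j+O(W\eta).\tag{4}$$
This is an equality up to $O(W\eta)$ if $t(x)=\frac34x$ on $[0,\frac14]$ and $t$ is linear between consecutive $x_j$.

The sum over $e$ equals the maximum of $\sum_jd_j\Delta_j$ over assignments. Completing squares bounds the right side of (4) by $C+\gamma^2D/2+O(W\eta)$.

Conversely, take an optimal assignment and set $\Delta_j=\gamma d_j$ and $\Delta_{N+1}=0$. Use $\frac34x$ on $[0,\frac14]$ and interpolate linearly elsewhere. This contract is concave at $x_0$ because $3\gamma<h^2$, and at $x_1,\dots,x_{N-1}$ because $6\gamma<2h^2$. At $x_N$ its slope falls from above $0.7$ to a value in $(0.5,0.6)$. So it is tiered, and
$$\mathrm{OPT}=C+\gamma^2D/2\pm O(W\eta).$$

Choose $1/\eta$ polynomial in $N$ so that the error is below $\gamma^2/10$. All numbers are polynomially bounded and have a polynomially bounded common denominator. We can therefore scale the weights to integers and replace them by copies of agents. An approximation of $\mathrm{OPT}$ with sufficiently small inverse-polynomial relative error then determines $D$. ∎

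The problem is much harder if the population can be exponentially larger than the input. With $K$ distinct types, Lemmas 2 and 3 give $\mathrm{OPT}\le K\cdot\mathrm{LIN}$, and no efficient algorithm does much better.

**Theorem 2.** Suppose the input lists $K$ types with multiplicities written in binary. For every $\delta>0$, it is NP-hard to approximate $\mathrm{OPT}$ within $K^{1-\delta}$.

*Proof.* For every $\delta>0$, the independence number $\alpha$ of a graph on $\{1,\dots,K\}$ is NP-hard to approximate within $K^{1-\delta}$ [18]. It suffices to build an instance with $\alpha\le\mathrm{OPT}\le32\alpha+1$.

Let $\sigma_k=(16K^2)^{-k}$, $x_1=1$ and $x_{k+1}=\sigma_kx_k$. There are $1/(\sigma_k^2x_k)$ agents of type $k$. Their one nonzero known action yields $x_k$ with probability $\frac12$. For each neighbor $l<k$, it yields $x_l$ with probability
$$p_{kl}=\frac{\sigma_kx_k}{K\sigma_{l+1}x_l}\le\frac1{16K}.$$
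Otherwise it yields 0. Its cost is chosen so that its surplus is $4\sigma_kx_k$.

For an independent set $S$, use the tiers $\sigma_k(x-x_{k+1})$ with $k\in S$. Then $s(x_k)\le\sigma_kx_k$ for all $k$, and $s(x_l)\le\sigma_{l+1}x_l$ for $l\notin S$. An agent of type $k\in S$ has utility at least $2\sigma_kx_k$, so his guarantee is at least $\sigma_k^2x_k$ by (2). Hence $\mathrm{OPT}\ge\alpha$.

Now take any tiered contract, and call a type *good* if its agents contribute at least $1/K$ in total. A good type $k$ has positive utility, so its known action has $\mathbb E_F[s]<4\sigma_kx_k$. In particular $s(x_k)<8\sigma_kx_k$. Also $z_k=u_k+V_k\le u_k+\mathbb E_F[s]=4\sigma_kx_k$, so convexity gives $V_k=s(z_k)\le4\sigma_ks(x_k)$. Thus a good type contributes at most 32, and it has $s(x_k)\ge\sigma_kx_k/(4K)$.

If two neighbors $l<k$ were both good, the known action of type $k$ would have $\mathbb E_F[s]\ge p_{kl}s(x_l)\ge4\sigma_kx_k$, a contradiction. So the good types form an independent set, and $\mathrm{OPT}\le32\alpha+1$. ∎

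## 4 Few Tiers

In this section we show that about $\sqrt{\log n}$ tiers suffice, and use this to obtain the approximation scheme.

Tiers with large slopes $\sigma_\ell$ can be merged by rounding. For small slopes, we cut the reward axis into long windows and resample the kinks of $s$ independently in each window. Only two kinks per window remain, and $s$ is unchanged in expectation. An agent's guarantee is convex in his utility, so noise from other windows does no harm on average. Noise from his own window is negligible because the slope there is small.

**Theorem 3.** For every instance and $0<\varepsilon\le1/20$, there is a tiered contract with
$$k=O\big(\sqrt{\varepsilon^{-1}\log n}+\varepsilon^{-1}\log\varepsilon^{-1}\big)$$
tiers, all with $\sigma_\ell\le1-\varepsilon$, whose guarantee is at least $(1-9\varepsilon)\mathrm{OPT}$.

*Proof.* Assume $\mathrm{OPT}>0$. By Lemma 2, start from a tiered contract $s$ with slopes at most $1-\varepsilon$ and guarantee $V\ge(1-2\varepsilon)\mathrm{OPT}$. Let $Z=\max_iz_i$, and put
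$$L=\ln\frac n\varepsilon,\qquad H=\sqrt{\varepsilon L}+4\ln\frac1\varepsilon,\qquad q=\Big\lceil\frac LH\Big\rceil,\qquad \tau=e^{-2H}.$$
We have $q\le2H/\varepsilon$, $He^{-H/2}\le1$ and $e^{-H/2}\le\varepsilon^2$. Hence
$$qe^{-H}\le2\varepsilon,\qquad\tau\le\varepsilon.\tag{5}$$

*Resampling.* Write $s(x)=\int(x-b)^+\,d\nu(b)$, where $\nu$ is a finitely supported measure on $[0,1)$. Then $\nu([0,x])$ is the slope of a supporting line at $x$. Let $\nu_0$ be the leftmost part of $\nu$ of mass $\min\{\tau,\nu([0,1])\}$, splitting an atom if necessary. Let $y^*$ be the rightmost atom of $\nu_0$. The remainder $\nu-\nu_0$ is supported on $[y^*,1)$.

Partition $[0,1]$ into the $q$ *inner windows* $(Ze^{-jH},Ze^{-(j-1)H}]$, for $1\le j\le q$, and the two windows $[0,Ze^{-qH}]$ and $(Z,1]$.

In each window, consider the nonnegative measures on the atoms of $\nu_0$ there that have the same mass and first moment as the restriction of $\nu_0$. They form a polytope defined by two equations, so each vertex has at most two atoms. Replace the restriction of $\nu_0$ by a random vertex whose expectation is that restriction. Do this independently across windows, and leave $\nu-\nu_0$ unchanged.

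We mark the resulting quantities with a tilde. The contract $\tilde s$ is tiered, with slopes at most $1-\varepsilon$. At most $2(q+2)$ of its pieces have slope in $(0,\tau]$. Moreover,
$$\tilde s=s+\sum_jD_j,$$
where the functions $D_j$, one for each window, are independent and have mean zero. Because mass and first moment are preserved, $D_j$ vanishes at and beyond the last atom of $\nu_0$ in its window. If that window has right end $a_j$, then $|D_j|\le\tau a_j$ everywhere.

*The loss of one agent.* Fix an agent $i$, and let $F$ be the distribution of his best known action under $s$. Then $\tilde u_i-u_i\ge-\sum_j\mathbb E_F[D_j]$. Let $\tilde\sigma=\tilde\nu([0,z_i])$. Convexity gives $\tilde V_i=\tilde s(\tilde z_i)\ge\tilde s(z_i)+\tilde\sigma(\tilde z_i-z_i)$. Using $z_i=u_i+V_i$ and $\tilde z_i=\tilde u_i+\tilde V_i$, we obtain
$$\tilde V_i\ge\tilde s(z_i)-\tilde\sigma\sum_j\mathbb E_F[D_j]+\tilde\sigma(\tilde V_i-V_i).\tag{6}$$
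The expectation of $\tilde s(z_i)$ is $V_i$. There are three cases.

1. Suppose $z_i\le Ze^{-qH}$. Then $z_i\le\varepsilon Z/n$, so $V_i\le\varepsilon s(Z)/n\le\varepsilon V/n$. Since $\tilde V_i\ge0$, these agents lose at most $\varepsilon V$ in total.
2. Suppose $z_i\ge y^*$. Then $\tilde\sigma=\nu([0,z_i])<1$ is not random. Taking expectations in (6) gives $(1-\tilde\sigma)(\mathbb E\tilde V_i-V_i)\ge0$, so there is no expected loss.
3. Otherwise $z_i<y^*$ lies in an inner window $j$. Then $\tilde\sigma\le\tau$. Earlier windows have fixed mass, so $\tilde\sigma$ depends only on window $j$. Its expectation is $\lambda_i=\nu([0,z_i])$. By independence, the terms of (6) from other windows have expectation zero. The last term of (6) is at least $-\tau V_i$. Since $a_j\le e^Hz_i$,
$$\mathbb E\tilde V_i\ge(1-\tau)V_i-\lambda_i\tau a_j\ge(1-\tau)V_i-e^{-H}\lambda_iz_i.$$

*The total loss.* Consider the agents of case 3 in one window. Let $y$ be the largest of their $z_i$, and let $\sigma=\nu([0,y])$. For each of them, $\lambda_i\le\sigma\le\tau$ and $\sigma y\le e^{-H}z_i\le z_i/2$. If $\sigma>0$, part 1 of Lemma 3 shows that share $\sigma$ guarantees at least $\lambda_iz_i/2$ from each. So $\sum_i\lambda_iz_i\le2\,\mathrm{LIN}$ within the window. This also holds if $\sigma=0$.

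By (5), the expected total loss is at most
$$\varepsilon V+\tau V+2qe^{-H}\,\mathrm{LIN}\le6\varepsilon\,\mathrm{OPT}.$$
Fix an outcome of the resampling whose loss is no larger.

*Large slopes.* Each tier with $\sigma_\ell>\tau$ has $\tau<\theta_\ell\le1/\varepsilon$. Round $\theta_\ell$ down to an integer power of $1+\varepsilon$, keeping $b_\ell$. Among tiers with equal $\theta_\ell$, only the one with the least $b_\ell$ matters. Rounding lowers $s$, so no utility decreases. By (2), it costs at most an $\varepsilon$ fraction of the guarantee. The number of remaining tiers is $O(q+H/\varepsilon)$, which is the stated bound. ∎

We now turn this into an algorithm. Let $v$ be the largest surplus of a known action. No $V_i$ exceeds $v$, so if $v=0$, any tiered contract is optimal. Otherwise, share $v/2$ shows that $\mathrm{OPT}\ge v^2/4$.

Take the contract of Theorem 3. Let $V\ge\mathrm{OPT}/2$ be its guarantee and let $U=\max_iu_i\le1$. By (2), $V\le nU/\varepsilon$. So both $U$ and $V$ lie in $[\varepsilon v^2/(8n),\,n]$, and polynomially many guesses determine each within a factor 2.

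Call agent $i$ *relevant* if $V_i\ge\varepsilon V/n$. The other agents contribute at most $\varepsilon V$. Since $g$ is convex, $g(0)=0$ and $g(U)\le V$, a relevant agent has $u_i\ge\varepsilon U/n$. His active tier $(\theta,b)$ satisfies $\theta U\ge V_i$. By Lemma 3, it also satisfies $\varepsilon\theta u_i\le\sigma z_i\le\mathrm{LIN}\le2V$. Therefore
$$b<u_i\le U,\qquad\frac{\varepsilon V}{nU}\le\theta\le\frac{2nV}{\varepsilon^2U}.\tag{7}$$

Keep only the tiers that are active for relevant agents, and put $\eta=\varepsilon^2/k$. Round each $\theta$ down to a power of $1+\varepsilon$. Replace each $b$ by the least power of $1+\eta$ that is at least $\max\{b,\eta\varepsilon U/n\}$.

These changes lower $s$. For a relevant agent, the threshold $b$ of his active tier grows by at most $2\eta u_i$. By (2), his new guarantee is at least $(1-\varepsilon)V_i-2\eta\theta_{\ell(i)}u_i$. Part 2 of Lemma 3 gives
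$$2\eta\sum_i\theta_{\ell(i)}u_i\le\frac{2\eta k}{\varepsilon}\,\mathrm{LIN}=2\varepsilon\,\mathrm{LIN}.$$
So the rounded contract guarantees at least $(1-13\varepsilon)\mathrm{OPT}$.

For each guess of $U$ and $V$, (7) leaves $(\varepsilon^{-1}\ln n)^{O(1)}$ possible rounded tiers. The algorithm tries every set of at most $k$ of them, evaluates it by (2), and returns the best.

The logarithm of the number of sets is $O(k\ln(\varepsilon^{-1}\ln n))$. If $\ln n\ge\varepsilon^{-2}$, this is $O((\ln n)^{3/4}\ln\ln n)\le\ln n+O(1)$. Otherwise it is
$$O\big(\sqrt{\ln n}\cdot\varepsilon^{-1/2}\ln\varepsilon^{-1}+\varepsilon^{-1}\ln^2\varepsilon^{-1}\big)\le\ln n+O(\varepsilon^{-1}\ln^2\varepsilon^{-1}),$$
by the inequality of arithmetic and geometric means. Rescaling $\varepsilon$ proves the following theorem.

**Theorem 4.** If the agents and their known actions are listed explicitly, a contract with guarantee at least $(1-\varepsilon)\mathrm{OPT}$ can be computed in time $2^{O(\varepsilon^{-1}\log^2\varepsilon^{-1})}$ times a fixed polynomial in the input size.

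## 5 Linear Contracts

We now measure how much of Carroll's theorem survives in a population, first without and then with randomization.

### 5.1 Deterministic Contracts

**Theorem 5.** Every instance has $\mathrm{OPT}\le O(\sqrt{\log n})\cdot\mathrm{LIN}$. For every large $n$, there is an instance in which every contract with $j$ tiers guarantees only $O(j/\sqrt{\log n})\cdot\mathrm{OPT}$. Its known actions are deterministic, and each cost is an agent parameter times an action parameter.

Product costs obey the increasing differences condition of [1] between distinct types, so that condition does not help linear contracts.

*Proof.* The upper bound follows from Theorem 3 with $\varepsilon=1/20$ and part 2 of Lemma 3.

For the lower bound, put $\sigma_k=2^{-k-2}$, $x_1=a_1=1$, and
$$x_{k+1}=\frac{\sigma_kx_k}2,\qquad a_{k+1}=\frac{a_k}{1-2\sigma_k}.$$
For $k\le K$, take $1/(\sigma_k^2x_k)$ agents of type $k$. They can produce each $x_l$, $l\le K$, at cost $a_kx_l/a_{l+1}$. The surplus is at most 0 for $l<k$, exactly $2\sigma_kx_k$ for $l=k$, and at most $4\sigma_kx_l$ for $l>k$.

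This uses $2^{O(K^2)}$ agents, so we can take $K=\Omega(\sqrt{\log n})$. Fill the remaining places with agents of type $K+1$, who have no positive surplus.

Use the $K$ tiers $\sigma_k(x-x_{k+1})$. Then $s(x_k)\le\sigma_kx_k$, so type $k$ has utility at least $\sigma_kx_k$. By (2), each such agent has guarantee at least $\sigma_k^2x_k/2$. Hence $\mathrm{OPT}\ge K/2$.

Under a share $\sigma\ge4\sigma_k$, type $k$ has utility 0 and contributes nothing. Under a share $\sigma<4\sigma_k\le\frac12$, each agent of that type has guarantee at most $2\sigma\cdot4\sigma_kx_k$. So a linear contract guarantees at most
$$\sum_{k:\ \sigma<4\sigma_k}\frac{8\sigma}{\sigma_k}\le64.$$
By Lemma 3, a contract with $j$ tiers guarantees at most $64j$. ∎

### 5.2 Random Contracts

A *random contract* is a Borel distribution over contracts, under the supremum norm. The true technologies are fixed first. Then one contract is drawn and shown to all agents, who best respond. The guarantee is
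$$\sum_i\inf_{A\supseteq A_i}\mathbb E_t\,P(t,A).$$
The expectation is defined because $P(\cdot,A)$ is lower semicontinuous and at most 1. Let $\mathrm{ROPT}$ be the supremum over all random contracts, and $\mathrm{RLIN}$ the supremum over distributions of linear contracts.

**Theorem 6.** Every instance has $\mathrm{ROPT}\le(\ln\ln n+O(1))\cdot\mathrm{RLIN}$. There are instances with deterministic known actions for which $\mathrm{ROPT}\ge(1-o(1))\ln\ln n\cdot\mathrm{RLIN}>0$.

We prove the lower bound here and the upper bound in Section 5.3. Both use the following case of the envelope theorem [19].

**Lemma 4.** Let $J:[0,1]\to[0,\infty)$ be continuous, and let $s_\xi(x)=xe^{-\xi J(x)}$ for $\xi\ge0$. Fix a technology, and let $U(\xi)$ be the agent's best utility under $s_\xi$. Then $U(0)=0$ and $U$ is Lipschitz. For almost every $\xi$, every best response $F$ satisfies $U'(\xi)=\mathbb E_F[J(x)s_\xi(x)]$.

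*Proof.* The contract $s_0$ pays nothing, so $U(0)=0$. The utility of a fixed action has derivative $\mathbb E_F[Js_\xi]\in[0,\max J]$ in $\xi$. So $U$ is Lipschitz, and hence differentiable almost everywhere. At such a point $\xi>0$, the utility of a best response touches $U$ from below, so the two derivatives agree. ∎

*Proof of the lower bound.* Fix $\eta\in(0,\frac14)$. Let $\beta=1/(1-\eta-\eta^2)$ and $J_k=C\beta^k$, where $C$ is large in terms of $\eta$ only. Let $n_1=1$ and $n_{k+1}=n_k\lceil e^{2J_{k+1}}\rceil$. For $k\le K$, take $n_k$ agents whose one nonzero known action has surplus $v_k$ and deterministic reward $x_k$, where
$$v_k=\rho J_k/n_k,\qquad x_k=\eta e^{J_k}v_k.$$
Choose $\rho$ so that $x_1=1$, and put $x_{K+1}=0$. For large $C$, we have $v_k\le x_k$ and $2J_{k+1}x_{k+1}\le\eta v_k$. In particular $2x_{k+1}<x_k$, and $J_kx_k$ decreases in $k$.

We first construct a good random contract. Take a continuous nonincreasing function $J$ that equals $J_k$ on $[2x_{k+1},x_k]$ for each $k$. Offer $s_\xi$ with $\xi$ uniform on $[0,1]$.

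For $x\ge2x_{k+1}$ we have $J(x)\le J_k$. A smaller $x$ lies in $[2x_{l+1},2x_l)$ for some $l>k$, and then $xJ(x)\le2J_lx_l\le\eta v_k$. So $Js_\xi\le J_ks_\xi+\eta v_k$ everywhere. For any true technology of a type-$k$ agent, Lemma 4 gives
$$(1-\eta)v_k=v_k-x_ke^{-J_k}\le U(1)\le J_k\,\mathbb E_\xi P+\eta v_k.$$
Each type therefore contributes at least $(1-2\eta)\rho$, and $\mathrm{ROPT}\ge K(1-2\eta)\rho$.

To bound linear contracts, put $r_k=v_k/(\eta J_k)$. Let type $k$ also produce any $x\in[0,x_k]$, with surplus
$$\int_0^x\min\{e^{-(1-\eta)J_k},\ r_k/y\}\,dy.$$
At $x_k$ this equals $r_k(1+\eta J_k+\ln(\eta^2J_k))>v_k$, so the nonzero known action is never chosen.

Under share $\sigma$, the agent produces 0 if $\sigma>e^{-(1-\eta)J_k}$. Otherwise he leaves the principal at most $\sigma x_k$, and by the first-order condition at most $r_k$. Let $k$ be the last type with $\sigma\le e^{-(1-\eta)J_k}$, if there is one. This type contributes at most $n_kr_k=\rho/\eta$. For large $C$, the earlier types contribute at most
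$$\sum_{l<k}n_lx_le^{-(1-\eta)J_{l+1}}=\rho\eta\sum_{l<k}J_le^{-\eta^2J_{l+1}}\le\rho.$$
These technologies do not depend on $\sigma$, so $\mathrm{RLIN}\le\rho(1+\eta)/\eta$.

The logarithm of the number of agents is $O_\eta(\beta^K)$. Given $n$, we can take $K=\ln\ln n/\ln\beta-O_\eta(1)$, and add agents whose only known action is the zero action. Since $\ln\beta=\eta+O(\eta^2)$, the ratio is at least $(1-O(\eta))\ln\ln n-O_\eta(1)$. As $\eta$ was arbitrary, the lower bound follows. ∎

### 5.3 An Approximate Contract

We now prove the upper bound of Theorem 6. We construct true technologies under which no common contract earns much, even if the principal is told these technologies.

Let $U_i(\xi)$ be agent $i$'s best known utility under share $e^{-\xi}$. By Lemma 4 with $J\equiv1$, the principal's payoff under this share is almost everywhere the derivative of his true utility, which is nonnegative. So drawing $\xi$ from a nonincreasing density $f$ guarantees at least $\sup_\xi f(\xi)U_i(\xi)$ from agent $i$.

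Put $\Lambda=\ln n+5$, and define
$$R_1=\max_{\xi\ge1}\sum_i\frac{U_i(\xi)}\xi,\qquad R_2=\frac1{1+\ln(2\Lambda)}\sum_i\max_{1\le\xi\le2\Lambda}\frac{U_i(\xi)}\xi.\tag{8}$$
A uniform density guarantees $R_1$. The density proportional to $1/\max\{1,\xi\}$ on $(0,2\Lambda]$ guarantees $R_2$. Thus $R=\max\{R_1,R_2\}\le\mathrm{RLIN}$. If $R=0$, no known action has positive surplus and $\mathrm{ROPT}=0$. So assume $R>0$.

*The technologies.* Define
$$m_i=\frac Rn+\sup_{0<\xi\le2\Lambda}\frac{U_i(\xi)}\xi,\qquad d_{ik}=\frac{U_i(2^{k+2}\Lambda)}{2^{k-1}\Lambda}\quad(k=0,1,\dots).$$
As a function of $1-e^{-\xi}$, the utility $U_i$ is convex and vanishes at 0. So $U_i(\xi)\le2\xi U_i(1)$ for $\xi\le1$. With (8), this gives
$$m_i\le3R,\qquad\sum_im_i\le(4+\ln(2\Lambda))R,\qquad\sum_id_{ik}\le8R.\tag{9}$$

For $k\ge0$, let $I_k=\{x>0:2^{k-1}\Lambda<\ln(x/R)\le2^k\Lambda\}$. Let $r_i(x)=m_i+d_{ik}$ on $I_k$, and $r_i(x)=m_i$ below $I_0$. This function is left-continuous and at most $11R$. Since $e^{\Lambda/2}>11$, we have $r_i(x)<x$ on every $I_k$. Put
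$$v_i(x)=\int_0^x\min\{1,\ r_i(y)/y\}\,dy\le x.$$
In addition to $A_i$, give agent $i$ every distribution on $[0,1]$, at cost $x-v_i(x)$ if its mean is $x$.

We check that a known action with mean $x$ and surplus $v$ has $v\le v_i(x)$. For every $\xi$ we have $v\le U_i(\xi)+e^{-\xi}x$. There are three cases.

1. If $x\le m_i$, then $v_i(x)=x\ge v$.
2. If $m_i<x\le Re^\Lambda$, take $\xi=\ln(x/m_i)\le2\Lambda$. Then $v\le m_i\xi+m_i\le v_i(x)$.
3. If $x\in I_{k+1}$ with $k\ge0$, take $\xi=2^{k+2}\Lambda$. Then $e^{-\xi}x\le Re^{-2\Lambda}\le m_i$, so $v\le2^{k-1}\Lambda d_{ik}+m_i$. The intervals $I_k$ and $[0,m_i]$ already contribute this much to $v_i(x)$.

*The payoff of any contract.* Fix a contract $t$ and let $\check s(x)=x-\hat t(x)$. This function is convex, with $\check s(0)\le0$. An action of mean $x$ has surplus at most $v_i(x)$ and leaves the principal at least $\check s(x)$. Some action attains both bounds. So a best response has a mean $x_i$ that maximizes $v_i-\check s$, and it leaves exactly $\check s(x_i)$.

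If $x_i>0$, convexity and optimality give, for $0<\delta<1$,
$$\delta\,\check s(x_i)\le\check s(x_i)-\check s((1-\delta)x_i)\le v_i(x_i)-v_i((1-\delta)x_i).$$
Dividing by $\delta$ and letting $\delta\to0$ yields $\check s(x_i)\le r_i(x_i)\le11R$.

Agents with $\check s(x_i)<R/n$ contribute at most $R$ in total. Since $\check s(x)/x$ is nondecreasing, the means of the other agents differ by a factor of at most $11n<e^\Lambda$. Each $I_k$ with $k\ge1$ has logarithmic length at least $\Lambda$, so these means meet at most two of the sets $I_k$. By (9), the total payoff is at most
$$R+\sum_im_i+16R\le(\ln(2\Lambda)+21)R.$$
The technologies do not depend on $t$, so this bound also holds for $\mathrm{ROPT}$. Theorem 6 follows. ∎

The proof shows that the following random linear contract is within a factor $\ln\ln n+O(1)$ of every random contract.

> 1. Find $R_1$ and $R_2$ as in (8), and let $\xi^*$ attain $R_1$.
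> 2. If $R_1\ge R_2$, draw $\xi$ uniformly from $(0,\xi^*]$. Otherwise draw $\xi$ from $(0,2\ln n+10]$ with density proportional to $1/\max\{1,\xi\}$.
> 3. Offer every agent the payment $t(x)=(1-e^{-\xi})x$.
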